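# Hardness of Approximating the Quadratic Knapsack Problem on Three Pages, Assuming NP ⊄ SUBEXP

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic knapsack problem (QKP) has a PTAS on planar graphs, and hence on graphs with a 2-book embedding. Pferschy and Schauer (2016) excluded an FPTAS on 3-book embeddable graphs unless P = NP. They left open whether a PTAS exists for three pages, or for any larger fixed number of pages. We show that none exists, unless every problem in NP can be solved deterministically in time $2^{O(n^\delta)}$ for every $\delta>0$.

The result holds for connected cubic graphs given with their embedding, unit weights, unit edge profits and a capacity of half the vertices. It therefore applies to the densest k-subgraph problem, and we also prove it for minimum bisection. The main ingredient is a probabilistically checkable proof of subexponential length whose queries are almost pairwise independent and invariant under cyclic shifts.

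**Keywords:** quadratic knapsack problem, book embedding, hardness of approximation, densest k-subgraph, minimum bisection.

## 1 Introduction

An instance of the *quadratic knapsack problem* (QKP) consists of a graph $G=(V,E)$, vertex weights $w_v$, vertex profits $p_v$, edge profits $p_{uv}$ and a capacity $c$. All numbers are nonnegative integers. The task is

$$\max\Big\{\sum_{v\in S}p_v+\sum_{uv\in E,\ u,v\in S}p_{uv}\ :\ S\subseteq V,\ \sum_{v\in S}w_v\le c\Big\}.$$

For general graphs on $n$ vertices, Taylor (2016) gave an approximation ratio of $O(n^{2/5+\varepsilon})$. Much more is possible when $G$ is restricted. Pferschy and Schauer (2016) obtained an FPTAS for bounded treewidth and a PTAS for graphs with a fixed excluded minor.

They also studied book embeddings. A *k-book embedding* is a linear order of $V$, called the spine, together with a partition of $E$ into $k$ pages. No page may contain edges $uv$ and $u'v'$ with $u<u'<v<v'$. Graphs with two pages are planar, so the PTAS covers them. For three pages, Pferschy and Schauer proved strong NP-hardness, and they left the existence of a PTAS open for every $k\ge3$.

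We answer this question under the assumption NP ⊄ SUBEXP, where
$$\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}\big(2^{O(n^\delta)}\big).$$
This assumption follows from the exponential time hypothesis.

### 1.1 Connections to densest k-subgraph and minimum bisection

With unit weights, unit edge profits and no vertex profits, QKP is the *densest k-subgraph problem* (DkS). Let $e(S)$ count the edges inside $S$, and let $\mathrm{cut}(S)$ count the edges leaving $S$. In a cubic graph,

$$2e(S)=3|S|-\mathrm{cut}(S).\tag{1}$$

Choosing the densest half of a cubic graph is thus the same as finding a *minimum bisection*.

On general graphs, Feige (2002) excluded a PTAS for both problems under an average-case assumption. Khot (2006) did so assuming that NP has no randomized subexponential algorithms. Manurangsi (2017) obtained almost polynomial hardness factors for DkS from the exponential time hypothesis. Recently, Rashkovits (2026) derived NP-hardness of a constant gap for DkS with maximum degree 13 from intermediate statements in OpenAI (2026). See also Bonnet (2026).

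None of these results bounds the number of pages, and there are two obstacles to doing so.

First, a hard graph cannot simply be redrawn. Every graph has a 3-book embeddable subdivision with $O(\log n)$ new vertices per edge (Dujmović and Wood (2005)). A counting argument shows that this order is needed for most cubic graphs, and it destroys a constant gap.

Second, even a gap theorem for constraint satisfaction on books would not suffice. Profits are nonnegative, so no local gadget can forbid choosing both items that represent the two values of a variable. Only the global capacity restricts such choices. A solution can take both items in one region of the graph and pay for them by taking neither in another.

**Outlook:** Our assumption is stronger than P ≠ NP, and we do not know whether it can be replaced by P ≠ NP. The constant gap we obtain is very small, and we have not tried to optimize it.

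### 1.2 Contributions of this paper

1. We show that, unless NP ⊆ SUBEXP, there is no PTAS for QKP, DkS or minimum bisection on connected cubic graphs given with a 3-book embedding (Theorem 11). This remains true if the algorithm may exceed the size bound by a factor $1+\varepsilon$ and may use time $2^{O(\log^c|V|)}$ for a fixed $c$.
2. We construct a constant-query verifier for 3-colourability with proofs of length $2^{O(n^\delta)}$, for any fixed $\delta>0$. Its queries are shift invariant and almost pairwise independent (Proposition 3). Shift invariance removes the first obstacle above, and pairwise independence removes the second.

Under our assumption, QKP on $k$-book embeddable graphs therefore has a PTAS exactly when $k\le2$. Minimum bisection has the same threshold when a slight imbalance is allowed, since Fox et al. (2015) gave such a bicriteria scheme for planar graphs.

The reduction is deterministic. It uses two external theorems, the low-degree test of Alon et al. (2005) and the monotone expanders of Bourgain and Yehudayoff (2013). It does not use the PCP theorem or any of the inapproximability results above.

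Several ideas come from earlier work. Feige (2002) and Khot (2006) used random-like query patterns to control a global size constraint. Khot also accepted subexponential size in order to work with polynomials of constant degree. Joining the copies of a variable by an expander is due to Papadimitriou and Yannakakis (1991). Mirrored layers on three pages appear in Kannan (1985), in Pferschy and Schauer (2016) and in the 3-page expanders of Dujmović et al. (2016).

Section 2 constructs the verifier. Section 3 turns it into a bisection problem on an ordered multigraph, and Section 4 moves that problem into three pages.

## 2 A Shift Invariant Verifier

Let $G_0$ be a graph on $n$ vertices whose 3-colourability is to be decided. Fix an integer $D\ge2$. All constants may depend on $D$, but not on $G_0$. We assume that $n$ exceeds a suitable constant.

### 2.1 Polynomial identities for 3-colouring

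Let $m>D$ be the least integer with $\binom mD\ge mn$. Then $m=O(n^{1/(D-1)})$. Let $F$ be the field with $2^m$ elements, put $M=2^m-1$, and let $\omega$ generate $F^*$.

Consider the exponents in $\{0,\dots,M-1\}$ with exactly $D$ ones in their binary expansion. Doubling modulo $M$ rotates the $m$ bits, so these exponents form at least $\binom mD/m\ge n$ orbits under doubling. Assign a separate orbit $E_v$ to each vertex $v$ of $G_0$, and define

$$U_v(x)=\sum_{e\in E_v}x^e,\qquad U(x)=\sum_vU_v(x),\qquad \Phi(x,y)=\sum_{(u,v)}U_u(x)U_v(y).$$

The last sum runs over all ordered pairs of adjacent vertices.

We identify $F^4$ with $\mathbb F_2^{4m}$. The *degree* of a function $F^4\to\mathbb F_2$ is its degree as a Boolean polynomial in these $4m$ bits. Put $d=4D$. We shall use the following observation.

> (∗) Let $f=\sum_e\lambda_e\,x_1^{e_1}x_2^{e_2}x_3^{e_3}x_4^{e_4}$, where $\lambda_e\in F$ and each $e_i\in\{0,\dots,M-1\}$ has at most $D$ ones. If $\lambda_{2e\bmod M}=\lambda_e^2$ for all $e$, then $f$ takes values in $\mathbb F_2$ and has degree at most $d$.

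Indeed, the condition gives $f^2=f$ on $F^4$. Moreover, each monomial is a product of at most $4D$ maps $x\mapsto x_i^{2^j}$, which are $\mathbb F_2$-linear.

The group $\Gamma=(F^*)^4\cong\mathbb Z_M^4$ acts linearly on $F^4$ by coordinatewise multiplication. Let $h_j\in\Gamma$ have entry $\omega$ in coordinate $j$ and entry 1 elsewhere. Define

$$\Delta_jf(x)=f(x)+f(h_jx),\qquad \Delta_{ij}f(x)=f(x)+f(h_ih_j^{-1}x).$$

The operator $\Delta_j$ multiplies the monomial with exponent vector $e$ by $1+\omega^{e_j}$, which vanishes exactly when $e_j=0$. The operator $\Delta_{ij}$ multiplies it by $1+\omega^{e_i-e_j}$, which vanishes exactly when $e_i=e_j$. An equation $f=\Delta_{ij}L$ therefore certifies that all coefficients of $f$ with $e_i=e_j$ are zero. Related telescoping certificates over multiplicative groups are common in algebraic proof systems, see e.g. Gabizon et al. (2019).

A proof consists of 15 *tables* $A_a,B_a,L_a,L'_a,L''_a:F^4\to\mathbb F_2$, for $a=1,2,3$. They are supposed to satisfy

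$$\Delta_jA_a=0\quad(j\ne1),\qquad \Delta_jB_a=0\quad(j\ne2),\tag{2}$$

$$A_1+A_2+A_3=U(x_1),\tag{3}$$

$$A_a\,U(x_2)+U(x_1)\,B_a=\Delta_{12}L_a,\tag{4}$$

$$A_a\,B_a\,\Phi(x_3,x_4)=\Delta_{13}L'_a+\Delta_{24}L''_a.\tag{5}$$

**Lemma 1.** *If $G_0$ is 3-colourable, then there are tables of degree at most $d$ satisfying (2)–(5) on $F^4$. If any tables satisfy (2)–(5) on $\Gamma$, then $G_0$ is 3-colourable.*

**Proof.** Given a proper colouring, let $A_a$ be the sum of $U_v(x_1)$ over the vertices of colour $a$. Let $B_a$ be the same sum in the variable $x_2$. Then (2) and (3) hold.

The left side of (4) has coefficients in $\mathbb F_2$, and they are invariant under doubling the exponent vector. Its terms with $e_1=e_2$ cancel. Divide each remaining term by $1+\omega^{e_1-e_2}$ to obtain $L_a$.

The left side of (5) also has coefficients in $\mathbb F_2$ that are invariant under doubling. A term with $e_1=e_3$ and $e_2=e_4$ would come from an edge with both ends of colour $a$, so there is none. Divide the terms with $e_1\ne e_3$ by $1+\omega^{e_1-e_3}$ to obtain $L'_a$. Divide the remaining terms by $1+\omega^{e_2-e_4}$ to obtain $L''_a$.

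Now (4) and (5) hold as polynomial identities. Since $(1+\omega^j)^2=1+\omega^{2j}$, observation (∗) applies to all 15 tables.

For the converse, note that every function $\Gamma\to F$ has a unique expansion in the monomials with exponents in $\{0,\dots,M-1\}^4$. By (2), on $\Gamma$ we have
$$A_a=\sum_e\alpha_{a,e}x_1^e,\qquad B_a=\sum_e\alpha'_{a,e}x_2^e.$$
Choose one exponent $e_v\in E_v$ for each vertex $v$. By (3), $\sum_a\alpha_{a,e_v}=1$. Give $v$ a colour $a$ with $\alpha_{a,e_v}\ne0$.

Comparing coefficients in (4) at $(e_v,e_v,0,0)$ gives $\alpha'_{a,e_v}=\alpha_{a,e_v}$. For an edge $uv$, comparing coefficients in (5) at $(e_u,e_v,e_u,e_v)$ gives $\alpha_{a,e_u}\alpha'_{a,e_v}=0$ for every $a$. Hence the colouring is proper. ∎

### 2.2 Testing the identities

For $y_1,\dots,y_{d+1}\in F^4$ and $I\subseteq\{1,\dots,d+1\}$, write $y_I=\sum_{i\in I}y_i$. Every function $f$ of degree at most $d$ satisfies

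$$\sum_I f(z+y_I)=0\qquad\text{for all }z,y_1,\dots,y_{d+1}.\tag{6}$$

**Theorem 2** (Alon et al. (2005); see also Bhattacharyya et al. (2010)). *For every $d$ and $\eta>0$ there is $\rho>0$ with the following property, in every dimension. If a Boolean function violates (6) with probability at most $\rho$ for uniformly random $z,y_1,\dots,y_{d+1}$, then it differs from a polynomial of degree at most $d$ on at most an $\eta$ fraction of the points.*

A *constraint system* of arity $q$ has Boolean variables and a list $C$ of constraints. Constraint $c$ applies a predicate $P_c$ to distinct variables $x_{c,1},\dots,x_{c,q}$. In the next statement we write $\Gamma=\mathbb Z_M^4$ additively.

**Proposition 3.** *There are constants $q$ and $\gamma>0$ such that a constraint system of arity $q$ with the following properties can be computed from $G_0$ in time $2^{O(m)}$.*

1. *The variables are the elements of $\{1,\dots,15\}\times\Gamma$. We have $C=\Omega\times\Gamma$ for a finite set $\Omega$, and*
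$$x_{(b,g),i}=(T_i,\ g+\sigma_{b,i})$$
*for certain $\sigma_{b,i}\in\Gamma$. Each of $1,\dots,15$ occurs equally often among $T_1,\dots,T_q$.*
2. *If $G_0$ is 3-colourable, the system is satisfiable. Otherwise every assignment violates at least $\gamma|C|$ constraints.*
3. *Let $\mu$ map the variables to $[-1,1]$, with average value $\bar\mu$. Then*
$$\frac1{|C|}\sum_{c\in C}\sum_{i<j}\mu(x_{c,i})\mu(x_{c,j})\le q^2(\bar\mu^2+2\theta),\qquad\text{where }\theta=5q^22^{-m}.$$

**Proof.** Consider the following verifier.

- It chooses $x\in F^4$ uniformly.
- The identities (2)–(5) at $x$ involve table values at the points $hx$, where $h$ is one of the eight elements $1,h_1,\dots,h_4,h_1h_2^{-1},h_1h_3^{-1},h_2h_4^{-1}$. For each table $T$ and each such $h$, the verifier chooses new random vectors $y_1,\dots,y_{d+1}$ and computes $\sum_{I\ne\emptyset}T(hx+y_I)$.
- It checks (2)–(5) at $x$, using these sums in place of the values $T(hx)$. It evaluates $U$ and $\Phi$ itself.
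- It checks (6) once for each table, again with new random vectors.

Every table receives the same constant number of queries. Let $q$ be the total number, and let $T_i$ be the table addressed by query $i$.

Any two query points are independent and uniform in $F^4$. For two points of the same sum, this holds because they involve distinct nonzero $\mathbb F_2$-combinations of that sum's new random vectors. Points of different sums use independent new vectors.

Call a random choice of the verifier *regular* if its $q$ query points are distinct and lie in $\Gamma$. The fraction of irregular choices is at most $4q2^{-m}+q^22^{-4m}\le\theta$. The variables of our system are the table entries on $\Gamma$. Each regular choice gives one constraint, stating that the verifier accepts. There are $2^{O(m)}$ choices.

*Property 1.* Multiplying all random vectors by $g\in\Gamma$ multiplies all query points by $g$. This defines a free action of $\Gamma$ on the regular choices. Let $\Omega$ contain one choice from each orbit, and pass to additive notation by discrete logarithms. Note that the predicates may vary within an orbit.

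*Property 2.* Satisfiability in the colourable case follows from Lemma 1 and (6).

For the other case, put $\eta=2^{-3d}/(4q)$ and take $\rho$ from Theorem 2. Let $\gamma=\min\{\rho/2,\,2^{-3d}/8\}$. Suppose an assignment violates fewer than $\gamma|C|$ constraints, and extend its tables by zero to $F^4$. For large $n$, the verifier rejects with probability at most $\gamma+\theta\le2\gamma$. By Theorem 2, each table is $\eta$-close to a polynomial of degree at most $d$.

With probability at least $1-2\gamma-q\eta>1-2^{-3d}$, the verifier accepts and every entry it reads agrees with the corresponding polynomial. In that event, by (6), the polynomials satisfy (2)–(5) at $x$.

Each identity has degree at most $3d$. A nonzero Boolean function of degree at most $3d$ is nonzero on at least a $2^{-3d}$ fraction of the points. Hence the polynomials satisfy the identities everywhere, and $G_0$ is 3-colourable by Lemma 1.

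*Property 3.* For a random regular choice, the distribution of any two query points has total variation distance at most $2\theta$ from the uniform distribution on $\Gamma^2$. Let $\bar\mu_T$ be the average of $\mu$ on table $T$. The expression to be bounded is then at most

$$\sum_{i<j}\big(\bar\mu_{T_i}\bar\mu_{T_j}+4\theta\big)\le\frac12\Big(\sum_i\bar\mu_{T_i}\Big)^2+2q^2\theta.$$

All tables receive equally many queries, so $\sum_i\bar\mu_{T_i}=q\bar\mu$. ∎

## 3 Bisection of Monotone Graphs

### 3.1 Expressing a predicate by cuts

We represent the $i$-th variable of a constraint by two vertices $u_i^0,u_i^1$. Let $y_i^0,y_i^1\in\{0,1\}$ indicate whether they are selected. The intention is that exactly one of them is selected, but we cannot enforce this. We therefore put

$$\pi_i=\frac{1+y_i^1-y_i^0}{2},\qquad \mu_i=y_i^0+y_i^1-1.\tag{7}$$

An intended choice has $\pi_i\in\{0,1\}$ and $\mu_i=0$. The other two choices have $\pi_i=1/2$ and $\mu_i=\pm1$.

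For a predicate $P$, let $\widehat P(\pi)$ be the probability that $P$ holds when its inputs are independent and input $i$ equals 1 with probability $\pi_i$. The next lemma expresses $\widehat P$ by a cut, up to an error term of the kind bounded in Proposition 3. Its proof uses the familiar elimination of high-degree monomials by auxiliary variables, cf. Freedman and Drineas (2005).

**Lemma 4.** *For every $q$ there are positive integers $s,K,Q,\Lambda$ with the following property. For every predicate $P$ of arity $q$ there are an integer $\tau_P$ and a multigraph $J_P$ with at most $\Lambda$ edges. Its vertices are the terminals $u_i^0,u_i^1$ for $0\le i\le q$ and $s$ auxiliary vertices. For every selection $y$ of terminals with $y_0^1=1$ and $y_0^0=0$, the minimum cut over all selections of auxiliary vertices equals*

$$\tau_P-Q\Big(\widehat P(\pi)+K\sum_{1\le i<j\le q}\mu_i\mu_j\Big).\tag{8}$$

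**Proof.** Expand $\widehat P(\pi)$ as a polynomial in $y$. Since $\widehat P$ is multilinear, no monomial contains both $y_i^0$ and $y_i^1$. Call a set of variables *admissible* if it contains no such pair.

For an admissible set $Y$ of $\ell\ge3$ variables, consider the functions

$$\max_{z\in\{0,1\}}z\Big(\sum_{y\in Y}y-\ell+1\Big)=\prod_{y\in Y}y,$$

$$\max_{z\in\{0,1\}}z\Big(\sum_{y\in Y}y-\ell+2\Big)=\sum_{y'\in Y}\ \prod_{y\in Y\setminus\{y'\}}y\ -\ (\ell-2)\prod_{y\in Y}y.$$

All their monomials are admissible, and their leading coefficients have opposite signs. Subtracting a nonnegative multiple of one of them therefore removes the monomial of $Y$ and changes only monomials of lower degree.

Proceed in order of decreasing degree. This writes $\widehat P(\pi)$ as a nonnegative rational combination of these functions, plus a remainder of degree at most two with admissible monomials.

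The sum $\sum_{i<j}\mu_i\mu_j$ contains every admissible quadratic monomial with coefficient 1. Hence, for large $K$, the bracket in (8) is the maximum over auxiliary bits $z$ of a quadratic polynomial in $(y,z)$ whose quadratic coefficients are nonnegative.

For bits $y,y'$ we have

$$yy'=\tfrac12\big(y+y'-[y\ne y']\big),\qquad y=1-[y\ne y_0^1],\qquad -y=-[y\ne y_0^0].$$

So this quadratic polynomial equals a constant minus a cut function with nonnegative rational weights. Multiplication by a common denominator $Q$ turns the weights into edge multiplicities.

There are finitely many predicates of arity $q$. After adding isolated auxiliary vertices where necessary, we can use the same constants for all of them. Evaluating (8) at an intended choice shows that $\tau_P$ is an integer and that $\tau_P-Q\le\Lambda$. ∎

### 3.2 The construction of H

Consider a loopless multigraph with linearly ordered vertices. It is *$r$-monotone* if its edges can be directed and split into $r$ classes, each of the form $\{(u,f(u))\}$ for a strictly increasing partial map $f$.

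**Theorem 5** (Bourgain and Yehudayoff (2013)). *There is a constant $c_0>0$ such that, for every sufficiently large $\ell$, one can construct in polynomial time a constant number of strictly increasing partial maps $f_i$ on $\{1,\dots,\ell\}$ with*
$$\Big|\bigcup_if_i(S)\Big|\ge(1+c_0)|S|\qquad\text{whenever }|S|\le\ell/2.$$

Take $\lceil1/c_0\rceil$ copies of every edge $(u,f_i(u))$ and discard loops. For small $\ell$, use instead a path with enough parallel edges. On every ordered set of size $\ell$ we thus obtain an $O(1)$-monotone multigraph with

$$\mathrm{cut}(S)\ge\min\{|S|,\ell-|S|\}\qquad\text{for all }S.\tag{9}$$

We call it the *expander* on that set.

Take the system of Proposition 3 and the constants of Lemma 4. Choose integer constants $t>s+2$ and $R$ such that

$$\frac{K(s+2)^2}{t^2}\le\frac\gamma4,\qquad R\ge(\Lambda+1)\max\Big\{3qt,\frac{4\Lambda}\gamma\Big\}.\tag{10}$$

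The multigraph $H$ has one *block* for every constraint $c$. The block contains a copy of $J_{P_c}$, with terminals $u_{c,i}^a$, and the further vertices listed in Table 1. We call $u_{c,0}^0$ and $u_{c,0}^1$ its *poles*.

| Vertices in a block | Number | Leaves attached to each |
|---|---|---|
| terminals $u_{c,i}^a$ with $i\ge1$ | $2q$ | $t-1$ |
| poles | $2$ | $2qt-1$ |
| auxiliary vertices | $s$ | $0$ |
| additional isolated vertices | $s$ | $0$ |

*Table 1: Including its leaves, a block has $6qt+2s$ vertices.*

A *heavy edge* is a bundle of $R$ parallel edges. Every leaf is attached by a heavy edge. We add two more families of heavy edges.

- Order $\Omega$ arbitrarily, and order $C=\Omega\times\{0,\dots,M-1\}^4$ lexicographically. For $a=0,1$, put a copy of the expander on $C$ onto the poles $u_{c,0}^a$.
- For each table $T$, take the expander on the lexicographically ordered set $\{(b,i):b\in\Omega,\ T_i=T\}$. For each of its edges $(b,i)(b',i')$, each $g\in\Gamma$ and each $a\in\{0,1\}$, join
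$$u^a_{(b,\,g-\sigma_{b,i}),\,i}\quad\text{and}\quad u^a_{(b',\,g-\sigma_{b',i'}),\,i'}.$$

By the second rule, for each variable $(T,g)$ and each value $a$, the terminals representing this value are joined by a copy of an expander.

**Lemma 6.** *$H$ is $O(1)$-monotone.*

**Proof.** Order the vertices by block, and use the same numbering of vertex roles inside every block.

Edges within blocks can be classified by the numbers of their two ends and by their position among parallel edges. This gives $O(1)$ increasing maps. The expanders on the poles also need only $O(1)$ classes.

For the remaining edges, fix a table, a monotone class of its expander, the indices $i,i'$ and the value $a$. The corresponding expander edges define a strictly increasing partial map $b\mapsto b'$. The edges of $H$ arising from them lead from block $(b,g)$ to block $(b',g+\xi_b)$, where $\xi_b=\sigma_{b,i}-\sigma_{b',i'}$.

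Split these edges into 16 classes, according to the set of coordinates in which the addition $g+\xi_b$ wraps around modulo $M$. Within one class and for fixed $b$, the map adds a fixed integer vector to $g$, so it preserves the lexicographic order. For different $b$, the order is preserved because $b\mapsto b'$ is strictly increasing.

There are $O(1)$ such classes, and each is repeated $R$ times. ∎

### 3.3 The gap

**Proposition 7.** *There are constants $r$ and $0<\beta<1$ such that one can compute from $G_0$, in time $2^{O(m)}$, a connected $r$-monotone multigraph on an even number $N$ of vertices, its order and classes, and an integer $\tau\le rN$ with the following properties.*

1. *If $G_0$ is 3-colourable, then some set $X$ of size $N/2$ has $\mathrm{cut}(X)\le\tau$.*
2. *Otherwise every set $X$ with $\big||X|-N/2\big|\le\beta N$ has $\mathrm{cut}(X)\ge\tau+\beta N$.*

**Proof.** We first prove both properties for $H$, with

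$$N=(6qt+2s)|C|,\qquad \tau=\sum_c(\tau_{P_c}-Q)\le\Lambda|C|,\qquad \beta N=\frac\gamma4|C|.$$

*Property 1.* Take a satisfying assignment. In every block select the pole $u_{c,0}^1$, the $q$ terminals representing the assigned values, and their leaves. Place the auxiliary vertices optimally. Then select additional isolated vertices so that exactly $s$ of the last $2s$ vertices of Table 1 are selected.

This selects half of every block and cuts no heavy edge. By (8), the cut equals $\tau$.

*Property 2.* Suppose $G_0$ is not 3-colourable, but some $X$ satisfies

$$\big||X|-N/2\big|\le|C|,\qquad \mathrm{cut}(X)<\tau+\frac\gamma4|C|.$$

The number $\kappa$ of heavy edges cut by $X$ is at most $(\Lambda+1)|C|/R$.

Move all terminals of each expander copy to the side containing the majority of them. By (9), at most $\kappa$ terminals move. Then move every leaf to the side of its terminal. A leaf moves only if its terminal moved or its own edge was cut. Thus at most $3qt\kappa$ vertices move in total, and at most $\Lambda\kappa$ edges become newly cut.

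The resulting set $X'$ cuts no heavy edge. By (10),

$$\big||X'|-N/2\big|\le2|C|,\qquad \mathrm{cut}(X')<\tau+\frac\gamma2|C|.\tag{11}$$

Each of the two families of poles has, with its leaves, $2qt|C|$ vertices. They cannot lie on the same side, because $4qt>3qt+s+2$. Replacing $X'$ by its complement if necessary, we may assume that it contains all poles $u_{c,0}^1$ and no pole $u_{c,0}^0$.

All occurrences of a variable $x$ now have the same pair $(y^0,y^1)$, so (7) defines numbers $\pi(x)$ and $\mu(x)$. By Proposition 3(1), all variables occur equally often. Hence $X'$ contains exactly $q|C|(1+\bar\mu)$ terminals other than poles. Counting leaves, poles and the remaining vertices gives

$$\big|\,|X'|-N/2-qt|C|\bar\mu\,\big|\le s|C|.$$

Together with (11), this yields $q|\bar\mu|\le(s+2)/t$.

Set each variable $x$ independently to 1 with probability $\pi(x)$. The variables of a constraint are distinct, so the expected number of satisfied constraints is $\sum_c\widehat P_c(\pi)$. By Proposition 3(2), this is at most $(1-\gamma)|C|$.

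Summing (8) over all blocks and applying Proposition 3(3), we obtain

$$\mathrm{cut}(X')\ge\tau+Q|C|\big(\gamma-Kq^2\bar\mu^2-2Kq^2\theta\big).$$

We have $Kq^2\bar\mu^2\le\gamma/4$ by (10), and $2Kq^2\theta\le\gamma/4$ for large $n$. Since $Q\ge1$, this contradicts (11).

*Connectivity.* Replace every edge by $j=\lceil2/\beta\rceil$ parallel edges, and add a path through all vertices in their order. The path forms one more monotone class and adds at most $N$ to any cut. Both properties then hold with $j\tau+N$ in place of $\tau$. By Lemma 6, a sufficiently large constant $r$ meets the remaining requirements. ∎

## 4 Hardness for Cubic Graphs with a 3-Book Embedding

From now on, $H$ denotes the multigraph of Proposition 7, and $f_1,\dots,f_r$ are its increasing maps. Fix an even integer $W\ge8(r+1)/\beta$.

### The construction of G

Replace every vertex $v$ of $H$ by a *wall* with vertices $(v,j,p)$. Here $j\in\{1,\dots,W\}$ is the *row* and $p\in\{1,\dots,2W\}$ is the *position*. The graph $G$ has five kinds of edges.

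- *Row edges* join $(v,j,p)$ and $(v,j,p+1)$.
- *Vertical edges* join $(v,j,p)$ and $(v,j+1,p)$ when $p\equiv j\pmod 2$.
- *Chords* join positions $4i-2$ and $4i$ in rows 1 and $W$ of each wall, for $1\le i\le W/2$.
- For every edge $(u,f_i(u))$ of class $i$ in $H$, two *links* join $(u,2i-1,p)$ and $(f_i(u),2i,p)$, for $p\in\{1,2W\}$.
- In every row without links, a *closing edge* joins the two ends.

The graph $G$ is simple and connected, and has $\nu=2W^2N$ vertices.

**Lemma 8.** *$G$ is cubic, and a 3-book embedding of $G$ can be computed in polynomial time.*

**Proof.** Each $f_i$ is injective, so a row is used by at most one pair of links. Every vertex therefore has exactly two incident edges among the row edges, links and closing edges. It also has exactly one vertical edge, unless it has an even position in row 1 or $W$. In that case it has exactly one chord.

Let *layer* $j$ consist of row $j$ of all walls. Place the layers on the spine in the order $1,\dots,W$. Sort each layer lexicographically by $(v,p)$, increasingly for odd $j$ and decreasingly for even $j$.

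Row edges join neighbours on the spine and can go on any page. The vertical edges between layers $j$ and $j+1$ are nested. Put them on page 1 for odd $j$ and on page 2 for even $j$. The vertical edges of page 2 do not meet layers 1 and $W$. The chords have disjoint spans, so they also fit on page 2.

Put the links and closing edges on page 3. Links of class $i$ are nested, because $f_i$ is increasing and their two layers have opposite orders. Different classes use disjoint pairs of consecutive layers. A closing edge spans only its own row, which contains no end of a link. Thus page 3 has no crossing either. ∎

**Lemma 9.** *For every $S\subseteq V(G)$ there is $X\subseteq V(H)$ with*

$$2\,\mathrm{cut}_H(X)\le\mathrm{cut}_G(S),\qquad \big||S|-2W^2|X|\big|\le2W\,\mathrm{cut}_G(S).$$

**Proof.** Let $\kappa_v$ be the number of cut edges inside the wall of $v$. We move the walls, one after another, entirely to one side. We show that this can be done by moving at most $2W\kappa_v$ vertices of the wall of $v$, without increasing the cut.

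Suppose $\kappa_v\ge W$, and choose either side. At most $2W^2\le2W\kappa_v$ vertices move. We remove $\kappa_v$ edges from the cut and add at most $4r\le W$ links.

Suppose $\kappa_v<W$. Call a row *split* if it meets both sides. At most $\kappa_v$ rows are split, so some row is unsplit.

For each $i\le W$, positions $2i-1$ and $2i$ contain a path that meets every row of the wall. These $W$ paths are disjoint. If two unsplit rows were on different sides, each path would contain a cut edge, contrary to $\kappa_v<W$. Hence all unsplit rows lie on the same side. Move the wall to that side. Only vertices of split rows move, so at most $2W\kappa_v$ vertices do.

A link becomes newly cut only if its end moves. If one end of a split row moves, that row contained at least one cut row edge. If both ends move, it contained at least two. These edges leave the cut, so the cut does not increase.

At the end, let $X$ consist of the vertices whose walls are selected. Every edge of $H$ corresponds to two links, and $\sum_v\kappa_v\le\mathrm{cut}_G(S)$. Both inequalities follow. ∎

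### Consequences for approximation

**Theorem 10.** *For every $\delta>0$ there are a constant $\zeta>0$ and a deterministic algorithm with the following properties. Given a graph $G_0$ with sufficiently many vertices $n$, it computes in time $2^{O(n^\delta)}$ a connected cubic graph $G$ on $\nu$ vertices, a 3-book embedding of $G$ and an integer $\tau_G$, such that:*

1. *If $G_0$ is 3-colourable, then some set $S$ of size $\nu/2$ has $\mathrm{cut}(S)\le\tau_G$.*
2. *Otherwise every set $S$ with $\big||S|-\nu/2\big|\le\zeta\nu$ has $\mathrm{cut}(S)\ge\tau_G+\zeta\nu$.*

**Proof.** Choose $D$ with $1/(D-1)\le\delta$ and construct $G$ as above. Put $\tau_G=2\tau$ and $\zeta=\beta/W^2$, so that $\zeta\nu=2\beta N$.

For the first claim, take the walls of the set in Proposition 7(1).

For the second, suppose $\big||S|-\nu/2\big|\le2\beta N$ and $\mathrm{cut}(S)<2\tau+2\beta N$. Note that $2\tau+2\beta N\le2(r+1)N$. Lemma 9 gives a set $X$ with $\mathrm{cut}_H(X)<\tau+\beta N$ and

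$$\big||X|-N/2\big|\le\frac{\beta N}{W^2}+\frac{2(r+1)N}{W}\le\beta N.$$

By Proposition 7(2), $G_0$ is 3-colourable. ∎

**Theorem 11.** *Assume NP ⊄ SUBEXP. For every $c\ge1$ there is $\varepsilon>0$ such that neither of the following tasks can be solved deterministically in time $2^{O(\log^c\nu)}$ on connected cubic graphs with $\nu$ vertices, given with a 3-book embedding.*

- *(a) Find at most $(1+\varepsilon)\nu/2$ vertices that induce at least $1-\varepsilon$ times as many edges as the densest set of $\nu/2$ vertices.*
- *(b) Find a cut whose sides have at most $(1+\varepsilon)\nu/2$ vertices each and whose size is at most $1+\varepsilon$ times that of a minimum bisection.*

*In particular, QKP, DkS and minimum bisection have no PTAS on these graphs.*

**Proof.** Since 3-colourability is NP-complete, the assumption gives $\delta_0>0$ for which it cannot be decided in time $2^{O(n^{\delta_0})}$. Apply Theorem 10 with $\delta=\delta_0/c$, and put $\varepsilon=\zeta/4$. An algorithm for (a) or (b) would run on $G$ in time $2^{O(n^{\delta_0})}$. We show that its output decides whether $G_0$ is 3-colourable.

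For (a), put $z=3\nu/4-\tau_G/2$. If $G_0$ is 3-colourable, then by (1) the optimum lies between $z$ and $3\nu/4$. The output therefore induces more than $z-\zeta\nu/4$ edges.

If $G_0$ is not 3-colourable, enlarge the output, if necessary, to a set $S$ with $\nu/2\le|S|\le(1+\varepsilon)\nu/2$. By (1) and Theorem 10,

$$e(S)\le\frac12\Big(\frac{3(1+\varepsilon)\nu}{2}-\tau_G-\zeta\nu\Big)<z-\frac{\zeta\nu}{4}.$$

For (b), recall that $G$ has $3\nu/2$ edges. If $G_0$ is 3-colourable, the returned cut has size at most $\tau_G+3\varepsilon\nu/2<\tau_G+\zeta\nu$. Otherwise it has size at least $\tau_G+\zeta\nu$. ∎

**Corollary 12.** *Assume NP ⊄ SUBEXP. For fixed $k$, QKP on $k$-book embeddable graphs has a PTAS if and only if $k\le2$.*

**Proof.** For $k\le2$ the graphs are planar, and the PTAS of Pferschy and Schauer (2016) applies. For $k\ge3$, use Theorem 11. ∎

For a fixed number $k\ge3$ of pages and a given embedding, no hardness factor beyond a constant is possible. Some two pages carry at least a fraction $2/k$ of the edge profit of an optimal solution. Running the planar PTAS on every pair of pages therefore achieves a fraction $2/k-\varepsilon$ of the optimum.
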